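\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\SNN}{\texttt{SNN}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Synthetic Nearest Neighbors Is Complete\\ for Causal Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal matrix completion identifies a counterfactual from span inclusion assumptions, which say that some rows or columns of a matrix are linear combinations of others. The synthetic nearest neighbors (\SNN) estimator does so when the target entry has a fully observed ``anchor'' sub-matrix. We determine everything that such assumptions can identify, for every block pattern of missingness and every finite list of span inclusions between cohorts, when the rank is unrestricted.

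An entry is identified if and only if it has a \emph{virtual anchor}, a matrix tiled from scaled copies of observed blocks, on which one application of the \SNN\ formula returns the entry. This is an analogue for latent factor models of the completeness of do-calculus. It yields a statistical dichotomy. With rank at most $r$ and at least $N$ members per cohort, every identified entry has minimax error of order $\min\{r^{1/4}N^{-1/2},N^{-1/3}\}$, up to a polynomial in the size of the synthetic weights. \SNN\ attains this rate without a spectral gap. No other entry can be consistently estimated, even at a fixed rank, once the weights may grow as an arbitrarily small power of $N$. When the assumptions concern only the target row and column, identification reduces to graph connectivity. In general it is undecidable, even if every assumption says only that a given donor pool has full rank.
\end{abstract}

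\section{Introduction}

A theory of causal inference must say which counterfactuals follow from its assumptions. For causal graphs the answer is known. Do-calculus derives every identifiable interventional distribution, and an algorithm decides whether a derivation exists \cite{HV,SP}.

Agarwal, Dahleh, Shah and Shen \cite{ADSS,ADSS26} built a causal framework on different assumptions. Expected potential outcomes form a matrix, and the observation pattern may depend on its latent factors in any way. Suppose that the target row is a linear combination of some donor rows, and the target column of some donor columns. Suppose also that the target is the only missing entry among these rows and columns. Then it equals $q^TS^+x$, where $S$ is the donor block, called the anchor, and $q$ and $x$ are the observed parts of the target row and column. Their estimator, \SNN, is a regularized version of this formula.

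Many data sets have no anchor. We give two examples. In a rotating panel, each cohort is followed for a few periods, so no donor is seen both during the target unit's history and at a distant target date. In a recommender system that merges several catalogues, the users of one catalogue have rated only fragments of the others. An analyst may be willing to assume many span inclusions in either setting. The question is what they identify together, and whether estimating it requires a new method. This paper answers both parts.

\subsection{Identification without an Anchor: A Teaser}\label{sec:teaser}

Consider a target unit $i$, cohorts $a_1,a_2$, groups of periods $b_1,b_2$, and a target date $j$. Observed blocks are marked by $\bullet$:
\[
\begin{array}{c|ccc}
 & b_1 & b_2 & j\\ \hline
i & \bullet & & ?\\
a_1 & \bullet & \bullet & \\
a_2 & & \bullet & \bullet
\end{array}
\]
Assume that row $i$ can be synthesized from either cohort, with weights $\beta_1$ or $\beta_2$. Assume that column $j$ can be synthesized from either group, with weights $\alpha_1$ or $\alpha_2$. \SNN\ needs the block $(a_2,b_1)$, which is neither observed nor determined by the assumptions. Nevertheless,
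\begin{equation}\label{eq:teaser}
A_{ij}=\begin{pmatrix}A_{ib_1}&0\end{pmatrix}
\begin{pmatrix}A_{a_1b_1}&-A_{a_1b_2}\\0&A_{a_2b_2}\end{pmatrix}^{+}
\begin{pmatrix}0\\A_{a_2j}\end{pmatrix}.
\end{equation}
Indeed, multiplying the tiled matrix by $(\beta_1,\beta_2)$ on the left gives the first factor, and multiplying it by $(\alpha_1,\alpha_2)$ on the right gives the last. The tiled matrix acts as an anchor although it is not a sub-matrix of the data. We show that every valid identification argument can be put in this form.

\subsection{Problem Statement}

Let $Y=A+E$ be the matrix of potential outcomes, with mean $A$. Its rows and columns are partitioned into nonempty \emph{cohorts}, indexed by finite sets $\mathcal A$ and $\mathcal B$. The target row $i$ and target column $j$ are cohorts of size one. We observe the block $Y_{ab}$ when $(a,b)$ belongs to a set $\Omega\subseteq\mathcal A\times\mathcal B$, and $(i,j)\notin\Omega$.

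A \emph{row inclusion} is a statement $a\leftarrow R$, where $a\in\mathcal A$ and the \emph{pool} $R\subseteq\mathcal A\setminus\{i\}$ is nonempty. It says that cohort $a$ can be synthesized from the cohorts in $R$. A \emph{column inclusion} $b\leftarrow T$, with $\emptyset\ne T\subseteq\mathcal B\setminus\{j\}$, is defined likewise. A \emph{design} consists of $\mathcal A,\mathcal B,\Omega$ and a finite list of inclusions. For an arbitrary design, we ask whether $A_{ij}$ is identified, by which formula, and how accurately it can be estimated.

\subsection{Contributions \& Paper Organization}

\textbf{Section \ref{sec:related}: Related works.} We review the known sufficient conditions and credit the tools we borrow.

\textbf{Section \ref{sec:framework}: Complete identification.} Theorem \ref{thm:complete}, the main result, shows that the target is identified exactly when it has a virtual anchor.

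\textbf{Section \ref{sec:algorithm}: Algorithms and their limits.} We run \SNN\ on a virtual anchor. Such an anchor can be found by graph search when the inclusions concern only the target, and by linear algebra when they are acyclic. Theorem \ref{thm:undecidable} shows that no algorithm decides identification in general.

\textbf{Section \ref{sec:theory}: Theoretical results.} We prove a finite-sample bound, a minimax dichotomy covering all designs, and asymptotic normality. Proofs are in the appendices.

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $M^+$ for the pseudoinverse. The rows of $A$ in cohort $a$ form $A_{a\cdot}$. Standard basis vectors are denoted $e_s$. Linear combinations are always finite, and $\Kc\otimes\Lc$ is the span of the outer products of vectors in $\Kc$ and $\Lc$. Positive constants $c,C$ may change from line to line. They depend only on the design, the chosen virtual anchor and the noise level $\sigma$.

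\section{Related Works}\label{sec:related}

\textbf{Anchors and panel data.} Span inclusions descend from synthetic controls \cite{ADH} and synthetic interventions \cite{ASS}. We use the form in Assumptions 3 and 7 of \cite{ADSS26}. Estimators based on one anchor, or on staggered adoption, are analyzed in \cite{CCZ,BN,YW}, and root-$N$ inference is available there when the factors are strong enough. Zhu \cite{Zhu} gives minimax results for one entry with weak factors. Chaining is also a known idea. Lei and Ross \cite{LR} align cohorts along full-rank overlaps, and Chen, Xi and Yu \cite{CXY} use paths for additive and rank-one matrices. To our knowledge, no earlier work characterizes what a general list of span inclusions identifies.

\textbf{Deterministic matrix completion.} For generic matrices of known rank, completability is studied through rigidity theory \cite{SC,KTT}, and high connectivity suffices \cite{GJJV}. Chatterjee \cite{Cha} characterizes the dense patterns that allow recovery of all bounded low-rank matrices in mean square. Here the rank is unrestricted, the matrix need not be generic, and the target is one entry. Virtual anchors are related to the stress matrices of \cite{SC,KTT}. A virtual anchor can be viewed as a recipe that produces a stress in every model satisfying the assumptions.

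\textbf{Undecidability.} Implication between conditional independence statements is undecidable \cite{KY,Li}. Our proof uses the linear system games of quantum information \cite{CM,CLS}, and rests on Slofstra's undecidability theorems for them \cite{Slo19,Slo20}. Our contribution there is the equivalence between these games and identification.

\section{A Complete Theory of Identification}\label{sec:framework}

\subsection{Assumptions}

\begin{assumption}[Selection on latent factors]\label{a:select}
Conditioned on $A$ and the observation pattern, $E$ has mean zero.
\end{assumption}

\begin{assumption}[Span inclusion]\label{a:span}
For each listed $a\leftarrow R$, every row of $A$ in cohort $a$ is a linear combination of rows in the cohorts of $R$. The same holds for columns and each listed $b\leftarrow T$.
\end{assumption}

\textbf{Interpretation.} We condition on $A$ and the pattern throughout, so the pattern may be any function of the latent factors. If $A=UV^T$ is a factorization of minimal dimension, Assumption \ref{a:span} is equivalent to the corresponding statement about the rows of $U$ and $V$. The synthetic weights are unknown.

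\subsection{Target Causal Estimand}

The estimand is $A_{ij}$. A \emph{model} is a real matrix satisfying Assumption \ref{a:span}. Identification concerns populations, so cohorts other than $i,j$ may have any size, finite or infinite.

\begin{definition}
The target is \emph{identified} if any two models with the same cohorts that agree on all blocks in $\Omega$ also agree at $(i,j)$. It is \emph{identified at rank $r$} if this holds among finite models of rank at most $r$.
\end{definition}

Theorem \ref{thm:dichotomy} will show that the first notion governs estimation from finite matrices, including those of bounded rank. To ask whether a whole missing block $(a,b)$ is identified, add a target row and column that copy the observed blocks and inclusions of $a$ and $b$. A counterexample for one question gives a counterexample for the other, by duplicating a row and column or by merging the target into $a$ and $b$.

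\subsection{Virtual Anchors}

An inclusion splits the target row into parts, one from each cohort of a pool. Each part is a synthetic row, and another inclusion can split it again. We record these repeated splittings as paths.

The \emph{root} $o$ is a \emph{row path} of length $0$ with label $a(o)=i$. Let $s$ be a row path and let $h=(a(s)\leftarrow R)$ be a listed inclusion. For each $a'\in R$, the \emph{child} $(s,h,a')$ is a row path of length $|s|+1$ with label $a'$. The associated \emph{contrast} is the formal vector
\[
k_{s,h}=e_s-\sum_{a'\in R}e_{(s,h,a')}.
\]
Let $\Kc$ be the span of all row contrasts. Column paths $t$, their labels $b(t)$, and the span $\Lc$ of column contrasts are defined in the same way from a root labeled $j$. Only the roots have labels $i$ and $j$. A design is \emph{acyclic} if no sequence of inclusions leads from a cohort back to itself. It then has finitely many paths.

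\begin{definition}
A \emph{virtual anchor} is a matrix $W\in\Kc\otimes\Lc$ such that $W_{oo}=1$ and every other nonzero entry $W_{st}$ has $(a(s),b(t))\in\Omega$. Its \emph{depth} is $d=\max|s|+\max|t|$, with the maxima taken over its nonzero rows and columns.
\end{definition}

A virtual anchor has finitely many nonzero entries and depends only on the design. It prescribes a tiling of the data. Let $s$ and $t$ range over the non-root paths indexing nonzero rows and columns of $W$, and form the block arrays
\begin{equation}\label{eq:tile}
S=\big[W_{st}A_{a(s)b(t)}\big]_{s,t},\qquad
q^T=\big[W_{ot}A_{i\,b(t)}\big]_t,\qquad
x=\big[W_{so}A_{a(s)\,j}\big]_s .
\end{equation}
Every missing block appears with coefficient zero.

\subsection{Identification}

\begin{theorem}[Completeness]\label{thm:complete}
In every design, the target is identified if and only if a virtual anchor exists. Given a virtual anchor, every model has finitely supported vectors $\alpha,\beta$ with
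\begin{equation}\label{eq:snn}
x=S\alpha,\qquad q=S^T\beta,\qquad A_{ij}=\beta^TS\alpha .
\end{equation}
In particular, $A_{ij}=q^TS^+x$ in every finite model. If an acyclic design has no virtual anchor, identification already fails at some finite rank.
\end{theorem}

\textbf{Interpretation.} An identification argument might impute auxiliary blocks, align factors across cohorts, or solve nonlinear equations in the unknown weights. If it is valid in all models, one application of the \SNN\ formula replaces it. An ordinary anchor corresponds to a single product of a row contrast and a column contrast, both taken at the root.

\section{\SNN\ on a Virtual Anchor}\label{sec:algorithm}

\subsection{Algorithm}

The input is a virtual anchor $W$ and a threshold $\tau>0$. Let $N_a$ and $N_b$ denote cohort sizes, so $N_i=N_j=1$.
\begin{enumerate}
\item Divide each observed block $Y_{ab}$ by $\sqrt{N_aN_b}$.
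\item Tile these blocks as in \eqref{eq:tile} to obtain $\wh S,\wh q,\wh x$.
\item Form $\wh S_\tau$ by keeping the singular values of $\wh S$ that exceed $\tau$.
\item Output $\wh A_{ij}=\wh q^{\,T}\wh S_\tau^{+}\wh x$.
\end{enumerate}
Steps 3 and 4 are the principal component regression of \cite{ADSS}. The cost is one singular value decomposition.

\subsection{Finding Virtual Anchors}

Searching for a virtual anchor of a given depth means solving finitely many linear equations with rational coefficients (see Lemma \ref{lem:leading}). This decides identification for acyclic designs. In any design, searching over increasing depths finds a virtual anchor if one exists. Two further consequences can be read from the pattern.

\begin{proposition}\label{prop:chains}
\emph{(a)} If the target is identified, then $R\times T\subseteq\Omega$ for some row pool $R$ and column pool $T$.

\emph{(b)} Suppose every inclusion has the form $i\leftarrow R$ or $j\leftarrow T$. Form a bipartite graph with $\{i\}$ and the row pools on one side, and $\{j\}$ and the column pools on the other. Join two sets when their product lies in $\Omega$. The target is identified if and only if $\{i\}$ and $\{j\}$ are connected.
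\end{proposition}

Formula \eqref{eq:teaser} comes from a path with five edges. In \cite{ADSS,ADSS26}, row pools are observed at $j$ and column pools are observed at $i$. Part (b) shows that under such assumptions an ordinary anchor is necessary as well as sufficient.

A \emph{full-rank design} lists some pools and assumes that each one spans the entire row space or column space. Formally, it contains the inclusion of every cohort into every listed pool on the same side. This is a common form of assumption in factor analysis.

\begin{theorem}[Undecidability]\label{thm:undecidable}
The following hold within the class of full-rank designs.
\begin{enumerate}
\item[(a)] No algorithm decides whether the target is identified.
\item[(b)] No algorithm decides whether the target is identified at every finite rank.
\item[(c)] No computable function of the design bounds the least depth of a virtual anchor, when one exists.
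\item[(d)] Some design is identified at every finite rank but has no virtual anchor.
\end{enumerate}
\end{theorem}

\textbf{Interpretation.} Latent factor models share completeness with causal graphs, but they have no counterpart of the decision algorithm in \cite{SP}. The proof encodes a system of parity equations as a design. Identification fails exactly when the equations can be solved by linear operators in place of signs (Lemma \ref{lem:game}). Small systems already give new examples. The inconsistent pair $z_1z_2=1$, $z_1z_2=-1$ gives an identified design with six cohorts on each side, in which no chain of fully observed pools joins $i$ to $j$.

\section{Theoretical Results}\label{sec:theory}

In this section matrices are finite, and all cohorts other than $i,j$ have at least $N$ members. The arrays $S,q,x$ are tiled from the normalized blocks $A_{ab}/\sqrt{N_aN_b}$. This rescaling preserves Assumption \ref{a:span} and the target.

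\subsection{Additional Assumptions}

\begin{assumption}[Sub-gaussian noise]\label{a:noise}
The entries of $E$ are conditionally independent, with sub-gaussian norm at most $\sigma$, where $\sigma>0$.
\end{assumption}

\begin{assumption}[Bounded outcomes]\label{a:bounded}
The entries of $A$ lie in $[-1,1]$, and $\operatorname{rank}A\le r$. We allow $r=\infty$.
\end{assumption}

\begin{assumption}[Bounded weights]\label{a:weights}
Let $\Sigma_a=A_{a\cdot}^TA_{a\cdot}/N_a$. For some $\kappa\ge1$, each listed $a\leftarrow R$ satisfies $\Sigma_a\preceq\kappa^2\sum_{a'\in R}\Sigma_{a'}$. The analogous condition holds for columns.
\end{assumption}

\subsection{Finite-sample Consistency}

\begin{theorem}\label{thm:upper}
Let $W$ be a virtual anchor of depth $d$, and let Assumptions \ref{a:select} to \ref{a:weights} hold. There is $C_0=C_0(W,\sigma)$ such that, for every $\tau\ge C_0/\sqrt N$,
\[
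\Big(\Ex(\wh A_{ij}-A_{ij})^2\Big)^{1/2}\le C\left(\kappa^d\tau+\frac{\min\{\sqrt r,\,1/\tau\}}{N\tau}\right).
\]
\end{theorem}

For a fixed design, let $\mathcal R(N,r,\kappa)=\inf\sup\Ex|\wh A_{ij}-A_{ij}|$. The infimum is over all estimators. The supremum is over all non-target cohort sizes at least $N$, and all matrices and noise laws satisfying Assumptions \ref{a:select} to \ref{a:weights}. Put
\[
\rho(N,r)=\min\{r^{1/4}N^{-1/2},\,N^{-1/3}\}.
\]

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Fix any design.
\begin{enumerate}
\item[(a)] If it has a virtual anchor of depth $d$, then for all $N,r,\kappa\ge1$,
\[
c\,\rho(N,r)\le\mathcal R(N,r,\kappa)\le C\kappa^d\rho(N,r).
\]
\emph{\SNN} with $\tau=C_0\rho(N,r)$ attains the upper bound.
\item[(b)] If it has none, then for every $\delta>0$ there is a finite $r$ with
\[
\liminf_{N\to\infty}\mathcal R(N,r,N^\delta)>0.
\]
For an acyclic design, $N^\delta$ can be replaced by a constant.
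\end{enumerate}
\end{theorem}

\subsection{Asymptotic Normality}

Write $\xi=\wh q-q$ and $\eta=\wh x-x$. Let $\wt\alpha=S^+x$ and $\wt\beta=(S^+)^Tq$. The variable $\wt\alpha^T\xi+\wt\beta^T\eta$ is a weighted sum $\sum_\ell w_\ell\varepsilon_\ell$ of distinct noise entries from row $i$ and column $j$. Let $\nu^2$ be its variance.

\begin{theorem}\label{thm:normal}
In the setting of Theorem \ref{thm:upper}, fix $W,\sigma,\kappa$ and $r<\infty$. Let $N\to\infty$ and $\tau=C_0/\sqrt N$. Suppose that the smallest nonzero singular value $s_{\min}$ of $S$ satisfies $\sqrt N s_{\min}\to\infty$. Then
\[
\wh A_{ij}-A_{ij}=\wt\alpha^T\xi+\wt\beta^T\eta+o_p(N^{-1/2}).
\]
If also $\liminf N\nu^2>0$ and $\sqrt N\max_\ell|w_\ell|\to0$, then $(\wh A_{ij}-A_{ij})/\nu\xrightarrow{d}\mathcal N(0,1)$.
\end{theorem}

\subsection{Discussion of Assumptions}

Every finite model satisfies Assumption \ref{a:weights} for some $\kappa$. For the target row and a single donor cohort of size $N$, it says that some synthetic weights have norm at most $\kappa/\sqrt N$. Such covariance comparisons are used for distribution shift in \cite{SGZ}. They place no lower bound on any singular value of the anchor. Note that $\kappa$ may grow with the rank, since a target drawn from its own donor cohort typically needs $\kappa$ of order $\sqrt r$.

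Completeness is relative to the stated assumptions and concerns all possible values of the data. A known rank, or special observed values, can determine further entries.

\subsection{Discussion of Results}

\textbf{One rate for all designs.} Identification is equivalent to estimability at a polynomial rate with polynomial dependence on $\kappa$. For bounded $\kappa$, the rate is the same in every identified design, and consistency requires no restriction on the rank. We do not claim that the exponent $d$ is sharp. By Theorem \ref{thm:undecidable}(d), uniqueness at every finite rank does not guarantee such a bound.

\textbf{The original setting.} For one $N\times N$ anchor of rank $r$ with a well-balanced spectrum, the bound of \cite{ADSS26} has order $rN^{-1/2}+r^{1/2}N^{-1/4}$, up to logarithms. In that setting $s_{\min}\gtrsim r^{-1/2}$, so the anchor with its target row and column satisfies Assumption \ref{a:weights} with $\kappa=O(\sqrt r)$. Theorem \ref{thm:upper} with $d=2$ and $\tau=C_0/\sqrt N$ gives $O(rN^{-1/2})$.

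\appendix

\section{Proof of Theorem \ref{thm:complete}}\label{app:complete}

\begin{lemma}\label{lem:leading}
Consider a finite sum $\sum k_{s,h}\otimes y_{s,h}$, with coefficients $y_{s,h}$ in any vector space. Choose $y_{s,h}\ne0$ with $|s|$ maximal. The coordinate of the sum at each child $(s,h,a)$ is $-y_{s,h}$. Hence the contrasts are linearly independent, and a vector in $\Kc$ supported on paths of length at most $L$ uses only contrasts with $|s|<L$.
\end{lemma}

\begin{proof}
The coordinate $(s,h,a)$ occurs in $k_{s,h}$ and in the contrasts based at $(s,h,a)$, and in no others. The latter have coefficient zero by maximality. A child exists because pools are nonempty.
\end{proof}

\subsection{A virtual anchor identifies the target}

Fix a model $A$. We attach to each row path $s$ a finitely supported weight vector $\beta_s$ on cohort $a(s)$. Set $\beta_o=1$. Given $\beta_s$ and $h=(a(s)\leftarrow R)$, Assumption \ref{a:span} lets us choose weights for the children with
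\begin{equation}\label{eq:split}
\beta_s^TA_{a(s)\cdot}=\sum_{a\in R}\beta_{(s,h,a)}^TA_{a\cdot}.
\end{equation}
The linear map $e_s\mapsto\beta_s^TA_{a(s)\cdot}$ therefore vanishes on $\Kc$. Each column of $W$ lies in $\Kc$, so
\[
\sum_sW_{st}\,\beta_s^TA_{a(s)b(t)}=0\qquad\text{for every }t.
\]
Let $\beta$ stack the vectors $-\beta_s$ over the paths used in \eqref{eq:tile}. The case $t=o$ gives $A_{ij}=\beta^Tx$, and the other cases give $q^T=\beta^TS$. The same argument on columns gives $\alpha$ with $A_{ij}=q^T\alpha$ and $x=S\alpha$. This proves \eqref{eq:snn}. In a finite model, $q^TS^+x=\beta^TSS^+S\alpha=A_{ij}$.

Let $A'$ be another model with the same observed blocks. It has the same $S,q,x$, and its own vector $\alpha'$. Then
\[
A_{ij}=\beta^Tx=\beta^TS\alpha'=q^T\alpha'=A'_{ij}.
\]

\subsection{Without a virtual anchor the target is not identified}

\emph{Step 1: a candidate difference.} Let $\mathcal O$ be the span of the $e_s\otimes e_t$ with $(a(s),b(t))\in\Omega$. A virtual anchor exists exactly when $e_o\otimes e_o\in\Kc\otimes\Lc+\mathcal O$. Suppose none exists. Then some linear functional $\phi$ vanishes on $\Kc\otimes\Lc+\mathcal O$ and has $\phi(e_o\otimes e_o)=1$. We will realize $\phi$ as the difference of two models on a larger population, where each model has its own donors.

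\emph{Step 2: two colors.} List every inclusion twice, with colors 1 and 2, and form the resulting colored paths. Let $X$ and $X'$ be the spaces of finitely supported vectors on colored row paths and colored column paths. For $g=1,2$, let $\Kc_g\subseteq X$ be the span of the $k_{s,h}$ in which $h$ has color $g$ and $s$ is any colored path. Define $\Lc_g\subseteq X'$ likewise.

Let $\pi$ be the linear map that forgets colors. It preserves labels and sends contrasts to contrasts. The bilinear form $\Delta(f,f')=\phi(\pi f\otimes\pi f')$ on $X\times X'$ therefore satisfies
\begin{equation}\label{eq:cross}
\Delta(\Kc_2,\Lc_1)=\Delta(\Kc_1,\Lc_2)=0.
\end{equation}
Also $\Delta(e_o,e_o)=1$, and $\Delta(e_s,e_t)=0$ whenever $(a(s),b(t))\in\Omega$.

\emph{Step 3: splitting the difference.} Lemma \ref{lem:leading}, applied to the doubled list, gives $\Kc_1\cap\Kc_2=\{0\}$. Write $X=\Kc_1\oplus\Kc_2\oplus X_0$, and let $P$ be the projection onto $\Kc_2\oplus X_0$ with kernel $\Kc_1$. Define $Q$ on $X'$ in the same way. Set
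\[
B_1(f,f')=\Delta(Pf,Qf'),\qquad B_2=B_1-\Delta .
\]
The form $B_1$ vanishes if $f\in\Kc_1$ or $f'\in\Lc_1$. If $f\in\Kc_2$, then $Pf=f$, so
\[
B_2(f,f')=\Delta(f,Qf'-f')=0
\]
by \eqref{eq:cross}, because $Qf'-f'\in\Lc_1$. Similarly, $B_2(f,f')=\Delta(Pf-f,f')=0$ if $f'\in\Lc_2$.

\emph{Step 4: the two models.} Let each cohort consist of the colored paths with its label, and put $A^{(g)}_{st}=B_g(e_s,e_t)$. Add a zero row or column to each non-target cohort so that none is empty. By Step 3, if $h=(a(s)\leftarrow R)$ has color $g$, then
\begin{equation}\label{eq:children}
A^{(g)}_{s\,\cdot}=\sum_{a\in R}A^{(g)}_{(s,h,a)\,\cdot},
\end{equation}
and the same holds for columns. Thus both matrices are models. By Step 2 they agree on every observed block, while $A^{(1)}_{ij}-A^{(2)}_{ij}=1$. An acyclic design has finitely many colored paths, so in that case both models are finite. \qed

\section{Proof of Proposition \ref{prop:chains}}

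(a) By Theorem \ref{thm:complete} there is a virtual anchor $W=\sum k_{s,h}\otimes y_{s,h}$, with $y_{s,h}\in\Lc$. By Lemma \ref{lem:leading}, for some $(s,h)$ the rows of $W$ at all its children equal $-y_{s,h}\ne0$. Apply the lemma again to $y_{s,h}$. For some $(t,h')$, this vector is nonzero at every child of $(t,h')$. So $W$ is nonzero at every pair of these children, and the product of the pools of $h$ and $h'$ lies in $\Omega$.

(b) Put $f_{\{i\}}=e_o$. For a row pool $R$, let $f_R$ be the sum of the basis vectors of the root's children under $i\leftarrow R$. These vectors have disjoint supports, and $\Kc$ consists of their combinations with coefficients summing to zero. Define $f'_T$ for columns likewise. A virtual anchor is then the same as a sum $\sum\omega_{RT}f_R\otimes f'_T$ in which $\omega$ has zero row and column sums, $\omega_{\{i\}\{j\}}=1$, and all other nonzero entries are edges of the graph.

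Given a simple path from $\{i\}$ to $\{j\}$, put the weights $-1,+1,\dots,-1$ on its edges. Together with $\omega_{\{i\}\{j\}}=1$, this gives such an array. Conversely, suppose that the component of $\{i\}$ omits $\{j\}$. Add the row sums of $\omega$ over this component and subtract its column sums. All edges cancel, which leaves $\omega_{\{i\}\{j\}}=0$. So no virtual anchor exists. Theorem \ref{thm:complete} completes the proof. \qed

\section{Proof of Theorem \ref{thm:undecidable}}

\subsection{The results we cite}

A \emph{parity system} is a finite set of equations $\prod_{p\in V_e}z_p=(-1)^{c_e}$, indexed by $e$, in variables $z_p\in\{\pm1\}$. We may assume that every $V_e$ is nonempty and every variable occurs in an equation. Its \emph{solution group} $\Gamma$ is generated by elements $x_p$ and a central element $J$, all squaring to $1$. For each $e$, the $x_p$ with $p\in V_e$ are required to commute and to have product $J^{c_e}$. Slofstra proved the following.
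\begin{enumerate}
\item[(S1)] It is undecidable whether $J\ne1$ in $\Gamma$ \cite[Theorem 2.2 and Corollary 3.3]{Slo20}.
\item[(S2)] It is undecidable whether $J$ is nontrivial in some finite-dimensional unitary representation of $\Gamma$ \cite[Corollary 1.4 and Theorem 3.2]{Slo19}.
\item[(S3)] For some system, $J\ne1$ but $J$ is trivial in all such representations \cite[Theorem 2.2 and Corollary 3.2]{Slo20}.
\end{enumerate}

An \emph{operator solution} is a representation of $\Gamma$ on a nonzero real vector space $H$ in which $J$ acts as $-\mathrm{Id}$. Equivalently, it is a family of linear involutions $X_p$ such that those with $p\in V_e$ commute and have product $(-1)^{c_e}\mathrm{Id}$.

An operator solution exists if and only if $J\ne1$. For the nontrivial direction, take $H=(1-J)\mathbb R[\Gamma]$. A finite-dimensional one exists if and only if the condition in (S2) holds. Given such a unitary representation, take the $(-1)$-eigenspace of $J$ as a real vector space. Conversely, finitely generated linear groups are residually finite by Mal'cev's theorem. A finite-dimensional operator solution thus gives a finite quotient in which $J\ne1$, and its regular representation is unitary.

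\subsection{The design of a parity system}

The row cohorts are $i$, $a_*$, and a cohort $(e,z)$ for each equation $e$ and each $z\in\{\pm1\}^{V_e}$ satisfying it. The column cohorts are $j$, $b_*$, and two cohorts $(p,+),(p,-)$ for each variable. The full-rank row pools are $\{a_*\}$ and, for each $e$, the set $R_e$ of all $(e,z)$. The full-rank column pools are $\{b_*\}$ and the sets $T_p=\{(p,+),(p,-)\}$. The observed blocks are
\[
(a,b_*)\ \text{ for }a\ne a_*,\qquad
(a_*,b)\ \text{ for }b\ne b_*,\qquad
\big((e,z),(p,-z_p)\big)\ \text{ for }p\in V_e .
\]

\begin{lemma}\label{lem:game}
In this design, identification fails if and only if the system has an operator solution. It fails at rank $r$ if and only if there is one with $\dim H\le r$.
\end{lemma}

\begin{proof}
\emph{From a solution to two models.} We take row factors in $H$ and column factors in its dual $H^*$, and let $A$ be their pairing. Populate cohort $(e,z)$ with the zero vector and a basis of the joint eigenspace
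\[
\{u\in H:X_pu=z_pu\text{ for all }p\in V_e\}.
\]
For each $e$, these spaces sum to $H$. Populate $(p,\pm)$ with the zero vector and a basis of the $(\pm1)$-eigenspace of the transpose $X_p^*$. Populate $a_*$ and $b_*$ with bases of $H$ and $H^*$. Choose the target factors so that $A_{ij}=1$. Every pool spans, so $A$ is a model. If $\dim H\le r$, it is finite and has rank at most $r$.

For $u$ in cohort $(e,z)$ and $v$ in cohort $(p,-z_p)$,
\[
z_p\langle u,v\rangle=\langle X_pu,v\rangle=\langle u,X_p^*v\rangle=-z_p\langle u,v\rangle.
\]
So the observed blocks of the third kind are zero. Obtain $A'$ by negating every row outside $a_*$ and every column in $b_*$. It is a model with the same rank and observed blocks, and $A'_{ij}=-1$.

\emph{From two models to a solution.} Suppose $A,A'$ agree on $\Omega$ and differ at the target. Let $f$ range over finitely supported vectors on the rows outside $a_*$, and $g$ over those on the columns outside $b_*$. Put $\Delta(f,g)=f^T(A-A')g$.

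If $f^TA=0$, then $f^TA'$ vanishes on $b_*$, where the two models agree. Since $b_*$ spans the columns of $A'$, we get $f^TA'=0$. The same reasoning applies to $g$, using $a_*$. Hence
\begin{equation}\label{eq:null}
f^TA=0\ \Rightarrow\ \Delta(f,\cdot)=0,\qquad Ag=0\ \Rightarrow\ \Delta(\cdot,g)=0 .
\end{equation}
Let $H$ be the space of all functionals $\Delta(f,\cdot)$. It is nonzero, and $\dim H\le\operatorname{rank}A$ by \eqref{eq:null}. Let $U_{e,z}\subseteq H$ come from the $f$ supported on cohort $(e,z)$. Let $H_{p,\pm}\subseteq H$ consist of the functionals vanishing on all $g$ supported on $(p,\mp)$.

Since $R_e$ spans the rows of $A$, \eqref{eq:null} gives $H=\sum_zU_{e,z}$. Since $T_p$ spans its columns, \eqref{eq:null} gives $H_{p,+}\cap H_{p,-}=\{0\}$. The observed blocks of the third kind give $U_{e,z}\subseteq H_{p,z_p}$ for $p\in V_e$. Therefore $H=H_{p,+}\oplus H_{p,-}$ for every $p$.

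Let $X_p$ act as $\pm1$ on $H_{p,\pm}$. For $p\in V_e$ it acts on $U_{e,z}$ as the scalar $z_p$. These spaces sum to $H$, so the $X_p$ with $p\in V_e$ commute and have product $(-1)^{c_e}\mathrm{Id}$.
\end{proof}

The design is computable from the system. So Lemma \ref{lem:game} and Theorem \ref{thm:complete} turn (S1), (S2) and (S3) into (a), (b) and (d). By Lemma \ref{lem:leading}, a computable bound on the depth would reduce identification to finitely many rational linear systems. That contradicts (a), which proves (c). \qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\emph{Signal.} By Assumption \ref{a:weights}, the matrix $A_{a\cdot}/\sqrt{N_a}$ is obtained from the stacked matrices $A_{a'\cdot}/\sqrt{N_{a'}}$, $a'\in R$, by left multiplication with a matrix of norm at most $\kappa$. For the normalized model we can thus choose the weights in \eqref{eq:split} with $\|\beta_s\|\le\kappa^{|s|}$, and likewise for columns. So \eqref{eq:snn} holds with each of $\|\alpha\|$, $\|\beta\|$ and $\|\alpha\|\|\beta\|$ at most $C\kappa^d$. Every normalized block has rank at most $r$ and Frobenius norm at most 1. Hence $\operatorname{rank}S\le Cr$ and $\|S\|_F,\|q\|,\|x\|\le C$.

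\emph{Noise.} Put $Z=\wh S-S$. Only the roots have labels $i,j$, so $\xi,\eta,Z$ involve disjoint sets of noise entries and are independent. Each of $\xi,\eta$ is the image of a vector of distinct noise entries under a map of norm at most $C/\sqrt N$. Their covariances are therefore at most $(C/N)\mathrm{Id}$.

By \cite[Theorem 4.4.5]{Ver}, $\|E_{ab}\|\le C(\sqrt{N_a}+\sqrt{N_b}+\sqrt N)$ with probability at least $1-2e^{-N}$. Normalize and sum over the tiles. For $C_0$ large enough, the event $\mathcal G=\{\|Z\|\le\tau/2\}$ has probability at least $1-Ce^{-N}$.

\emph{Decomposition.} Let $G=\wh S_\tau^+$, which is a function of $Z$ with $\|G\|\le1/\tau$. Then
\begin{equation}\label{eq:decomp}
\wh A_{ij}-A_{ij}=\beta^T(SGS-S)\alpha+\xi^TGS\alpha+\beta^TSG\eta+\xi^TG\eta .
\end{equation}

\emph{Bounding the terms.} Condition on $Z$ and suppose $\mathcal G$ holds. Write $S=\wh S_\tau+F$, so $\|F\|\le3\tau/2$. We have
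\[
SGS-S=\wh S_\tau GF+FG\wh S_\tau+FGF-F .
\]
Both $\wh S_\tau G$ and $G\wh S_\tau$ are orthogonal projections, so
\begin{equation}\label{eq:bias}
\|SGS-S\|\le7\tau,\qquad\|GS\|,\|SG\|\le5/2 .
\end{equation}
The first term of \eqref{eq:decomp} is thus at most $C\kappa^d\tau$ in absolute value. The next two have conditional second moments at most $C\kappa^{2d}/N\le C\kappa^{2d}\tau^2$.

By Weyl's inequality, $\operatorname{rank}G$ is at most the number of singular values of $S$ above $\tau/2$. This is at most $C\min\{r,\tau^{-2}\}$. The last term of \eqref{eq:decomp} therefore has conditional second moment at most
\[
\frac{C\|G\|_F^2}{N^2}\le\frac{C\min\{r,\tau^{-2}\}}{N^2\tau^2}.
\]

\emph{Collecting terms.} Outside $\mathcal G$, use $|\wh A_{ij}|\le\|\wh q\|\|\wh x\|/\tau$ and $\Ex\|\wh q\|^2,\Ex\|\wh x\|^2\le C$. By independence, this event contributes at most $CNe^{-N}\le C\tau^2$ to the mean squared error. \qed

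\section{Proof of Theorem \ref{thm:dichotomy}}

The upper bound follows from Theorem \ref{thm:upper} with $\tau=C_0\rho(N,r)$. Use $\sqrt r$ in the minimum when $r\le N^{2/3}$, and $1/\tau$ otherwise.

For the lower bounds, take Gaussian noise of variance $\sigma_0^2=\sigma^2/4$. We use Le Cam's bound. If two mixtures of admissible models have constant target values differing by $\gamma$, and their data laws have total variation distance $v$, then the minimax risk is at least $\gamma(1-v)/2$.

\subsection{The lower bound in (a)}

We use a random-sign mixture in the manner of \cite{IS}. Let $k$ be the largest power of two not exceeding $\min\{r,N^{2/3}\}$. Let $M$ be a $k\times k$ Hadamard matrix, so its entries are $\pm1$ and $MM^T=k\,\mathrm{Id}$. Put $\gamma=c_0k^{3/4}/\sqrt N$, where $c_0\le1$ is a small constant. Then $\gamma\le1$.

Give every non-target cohort $\lceil N/k\rceil$ members of each of $k$ types. Its size is between $N$ and $2N$. A row of type $g$ has factor $e_g$, and a column of type $g$ has factor $\gamma Me_g$. For $z\in\{\pm1\}^k$ and $\theta\in\{\pm1\}$, let the target factors be
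\[
u_i=z/k,\qquad v_j=\theta\gamma z/\sqrt k .
\]
All entries are at most $\gamma$ in absolute value, and the rank is at most $k$. The factors in every non-target row cohort have second moment $\mathrm{Id}/k\succeq u_iu_i^T$. Those in every non-target column cohort have second moment $\gamma^2\mathrm{Id}\succeq v_jv_j^T$. So every possible inclusion holds with $\kappa=1$. The target is $A_{ij}=\theta c_0k^{1/4}/\sqrt N$.

Reveal every entry except the target, which can only reduce the risk. Only row $i$ and column $j$ depend on $(z,\theta)$. Let $m_{z,\theta}$ be the mean vector of their revealed entries. If $n$ is the total number of non-target rows and columns, then
\[
\sigma_0^{-2}\langle m_{z,\theta},m_{z',\theta}\rangle=\mu\,z^Tz',\qquad
\mu=\frac{n\gamma^2}{\sigma_0^2k^2}\le\frac{Cc_0^2}{\sqrt k}.
\]
Let $P_\theta$ be the law of these entries when $z$ is uniform, and let $P_0$ be the law of pure noise. For independent uniform $z,z'$,
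\[
1+\chi^2(P_\theta\|P_0)=\Ex\exp(\mu z^Tz')=(\cosh\mu)^k\le\exp(k\mu^2/2)\le\exp(Cc_0^4).
\]
For small $c_0$, the total variation distance between $P_{+1}$ and $P_{-1}$ is at most $1/2$. Hence $\mathcal R\ge ck^{1/4}/\sqrt N\ge c\rho(N,r)$.

\subsection{Part (b)}

We truncate the models $A^{(1)},A^{(2)}$ of Appendix \ref{app:complete}. Fix an integer $L>1/\delta$ and a number $\lambda\in(0,1]$. In this proof, constants may also depend on $L$.

Cohort $i$ consists of the root. Every other row cohort $a$ contains $N$ copies of each of the following types:
\begin{itemize}
\item each colored row path with label $a$ and length at most $L$;
\item a \emph{spare} version of each colored row path of length exactly $L$, whatever its label;
\item a zero row.
\end{itemize}
Build the column cohorts in the same way. In model $g$, a row and a column with underlying paths $s,t$ meet in the entry
\[
\gamma\lambda^{|s|+|t|}A^{(g)}_{st},\qquad\text{where }\ \gamma^{-1}=\max\big\{|A^{(g)}_{st}|:g\in\{1,2\},\ |s|,|t|\le L\big\}.
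\]
The entries lie in $[-1,1]$. The rank is at most the number $r$ of colored row paths of length at most $L$. The two targets differ by $\gamma$. Neither $r$ nor $\gamma$ depends on $N$ or $\lambda$.

Consider an inclusion $a\leftarrow R$ and a nonzero row of cohort $a$. If its path has length less than $L$, then by \eqref{eq:children} it is $\lambda^{-1}$ times the sum of one row from each cohort of $R$. If its path has length $L$, it equals a spare row in any cohort of $R$. Each type makes up a fraction at least $c$ of its cohort. By Cauchy--Schwarz, every row $y^T$ of cohort $a$ therefore satisfies
\[
yy^T\preceq C\lambda^{-2}\sum_{a'\in R}\Sigma_{a'} .
\]
Average over the cohort, and argue likewise for columns. Both matrices satisfy Assumptions \ref{a:span} and \ref{a:weights} with $\kappa=C_1/\lambda$, for a constant $C_1\ge1$.

On observed blocks the two matrices agree, except possibly in spare rows and columns. There they differ by at most $2\lambda^L$. There are at most $CN^2$ entries, so the Kullback--Leibler divergence between the data laws is at most $CN^2\lambda^{2L}$. For large $N$, take $\lambda=C_1N^{-\delta}$. Then $\kappa=N^\delta$, and the divergence is $O(N^{2-2\delta L})\to0$. Pinsker's inequality and Le Cam's bound give $\liminf\mathcal R(N,r,N^\delta)\ge\gamma/2$.

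For an acyclic design, take $\lambda=1$ and $L$ larger than every path length. There are no spare types, so the two data laws coincide, with $\kappa=C_1$. \qed

\section{Proof of Theorem \ref{thm:normal}}

Keep the notation of Appendix \ref{app:upper}. The vectors $\wt\alpha,\wt\beta$ are orthogonal projections of $\alpha,\beta$. They have norm $O(1)$ and also satisfy \eqref{eq:snn}. Work on $\mathcal G$, with $N$ large enough that $s_{\min}\ge2\tau$.

\emph{The weights.} By Weyl's inequality, every retained singular value of $\wh S$ is at least $s_{\min}/2$, so $\|G\|\le2/s_{\min}$. Let $\Pi=G\wh S$ be the projection onto the retained right singular vectors. Then $\|S(\mathrm{Id}-\Pi)\|\le3\tau/2$. Put $\wh\alpha=Gx$ and $\wh\beta=G^Tq$, which depend only on $Z$. We have
\[
\wh\alpha-\wt\alpha=-(\mathrm{Id}-\Pi)\wt\alpha-GZ\wt\alpha .
\]
Since $\wt\alpha=S^Ty$ for some $y$ with $\|y\|\le\|\wt\alpha\|/s_{\min}$, it follows that $\|\wh\alpha-\wt\alpha\|=O(\tau/s_{\min})=o(1)$. The same holds for $\wh\beta-\wt\beta$.

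\emph{The bias.} The numbers $q^TGx$, $\wh\beta^Tx$, $q^T\wh\alpha$ and $\wh\beta^T\wh S\wh\alpha$ are equal, because $G\wh SG=G$. This gives a product form for the bias, of the kind used in \cite{SDID}:
\[
q^TGx-A_{ij}=-(\wh\beta-\wt\beta)^TS(\wh\alpha-\wt\alpha)-\wh\beta^TZ\wh\alpha .
\]
By \eqref{eq:bias}, $\|S(\wh\alpha-\wt\alpha)\|=\|(SGS-S)\wt\alpha\|=O(\tau)$, so the first term is $o(\tau)$. Moreover $\wh\beta^TZ\wh\alpha=\wt\beta^TZ\wt\alpha+o(\tau)$. Each of the finitely many tiles contributes to $\wt\beta^TZ\wt\alpha$ a centered term of variance $O(N^{-2})$. The bias is therefore $o_p(N^{-1/2})$.

\emph{The noise terms.} What remains of $\wh A_{ij}-A_{ij}$ is $\wh\alpha^T\xi+\wh\beta^T\eta+\xi^TG\eta$. Conditioned on $Z$, replacing $\wh\alpha,\wh\beta$ by $\wt\alpha,\wt\beta$ causes an error with second moment $o(1/N)$. The last term has conditional second moment $O(r/(Ns_{\min})^2)=o(1/N)$. This proves the expansion.

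Finally, $\sum_\ell w_\ell^2=O(1/N)$. Under the additional hypotheses,
\[
\sum_\ell\Ex|w_\ell\varepsilon_\ell|^3\le C\max_\ell|w_\ell|\sum_\ell w_\ell^2=o(N^{-3/2})=o(\nu^3).
\]
Lyapunov's central limit theorem and Slutsky's lemma complete the proof. \qed

\end{document}
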